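# An Exponential Memory Hierarchy for Multi-Objective Evolutionary Algorithms in the Black-Box Model

Claude

*Autonomous unpublished manuscript*

**Abstract-**
A multi-objective evolutionary algorithm can converge with probability one although its archive is bounded. We show that the bound may cost exponential time, however the memory is used. For every μ between 2 and a constant times n/log n we construct a family of bi-objective black-box problems on {0,1}ⁿ, each with a single Pareto-optimal point. The elementary algorithm AR2 with μ archive slots solves every member in polynomial time with probability at least 1 − 1/n. Every algorithm that remembers only μ − 1 search points and n/4 further bits needs exponentially many evaluations on a random member. For all polynomially large μ, the same lower bound holds for a memory of μn − n/4 − O(μ log n) bits. One-bit and standard bit mutation are both covered, each by its own family.

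## 1 Introduction

Rudolph and Agapie (2000) studied two algorithms that draw their parents from an archive. Algorithm PR keeps all non-dominated points, while AR2 keeps a bounded number of them. Both converge to minimal elements if the variation operator has a positive transition matrix. This leaves open what the bound costs in time, and whether a cleverer algorithm could match the speed of a large archive with less memory.

Later work on bounded archives mainly asks which points should be retained from a given sequence (Laumanns et al. 2002; Knowles and Corne 2004; Laumanns and Zenklusen 2011; Li et al. 2023). The closest results on running time concern particular algorithms. Giel and Lehre (2010) gave a bi-objective problem that is easy for a population and hard for several single-individual heuristics. Storch (2008) proved a hierarchy in the population size of a single-objective algorithm, and Bian et al. (2024) obtained polynomial speed-ups from an archive.

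Statements about *all* algorithms with limited memory, as proposed by Droste et al. (2006), face an additional obstacle: a stored search point can encode arbitrary data. Doerr and Winzen (2014) showed that a single stored point can be surprisingly powerful for this reason.

We prove that, in the worst case, the archive cannot be compressed. On our problems μ slots give polynomial time with high probability. If 2 ≤ μ ≤ c₀n/log n, then μ − 1 slots force exponential time for every choice of variation, selection and encoding. This range of μ is optimal up to the constant c₀. The problems are artificial and are defined by random tables.

The lower bound uses the union bound over memory contents of Borodin and Cook (1982) and a doubling argument of the kind known from pebbling (Lengauer and Tarjan 1982). It is related to bounds for memory-hard functions (Dziembowski et al. 2011; Alwen and Serbinenko 2015). With T queries, those arguments lose about log T bits for *each* stored word. We lose O(log T) bits in total by addressing the tables through an expander, an idea taken from Siegel (2004) and Maurer and Tessaro (2007). Encoding computations in improving paths goes back to Johnson et al. (1988); see also Horn et al. (1994).

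Section 2 fixes the algorithms and the memory model. Section 3 constructs the problems and proves the main theorem. Section 4 applies it to several classes of algorithms, and section 5 discusses its limits.

## 2 Mathematical Prelude

### 2.1 Archives and Memory

Objective vectors in ℤ² are minimized. We write $v\preceq v'$ for the componentwise order, and $v\prec v'$ if additionally $v\ne v'$. The *width* of $f:\{0,1\}^n\to\mathbb Z^2$ is the largest size of an antichain in its image. Logarithms are binary.

The following is AR2 with capacity m, uniform parent selection and one offspring per iteration. We call it AR2(m).

```
A = {x}, where x is drawn uniformly from {0,1}^n
repeat
  y = mutate(a uniformly chosen member of A)
  if no a ∈ A satisfies f(a) ⪯ f(y) then
    A' = {a ∈ A : not f(y) ≺ f(a)} ∪ {y}
    if |A'| ≤ m then A ← A'
until stopped
```

*One-bit mutation* flips one uniformly chosen bit. *Standard bit mutation* flips each bit independently with probability 1/n, so its transition matrix is positive. For m = ∞ we obtain PR with one representative per objective vector. It is known as SEMO or global SEMO, depending on the mutation (Laumanns et al. 2004; Giel 2003). If f has width at most μ, then all capacities m ≥ μ yield the same process.

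**Definition 1** An *S-bit algorithm* has a random seed ω and a memory $v\in\{0,1\}^S$ with fixed initial content. In step i it evaluates a search point x that is an arbitrary function of $(i,v,\omega)$. It then replaces v by an arbitrary function of $(i,v,\omega,f(x))$. □

The clock, the seed and all computations are free. The algorithm may know the family of problems and may evaluate any search point.

### 2.2 Linear Expanders

**Lemma 1** (Guruswami et al. 2009, Theorem 3.3)
Let P be an irreducible polynomial of degree M over $\mathbb F_q$, and let h, ν be positive integers. For a polynomial φ of degree less than M put $\varphi_i=\varphi^{h^i}\bmod P$ and
$$\Gamma(\varphi,a)=(a,\varphi_0(a),\dots,\varphi_{\nu-1}(a)),\qquad a\in\mathbb F_q .$$
Every set X of at most $h^\nu$ such polynomials satisfies
$$|\Gamma(X\times\mathbb F_q)|\ge\big(q-(M-1)(h-1)\nu\big)|X|.\qquad\square$$

**Lemma 2**
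Let $4\log(2M)\le k\le M$. There are $d\le16M^3$ linear maps $E_1,\dots,E_d:\mathbb F_2^M\to\mathbb F_2^{6k}$, each of rank at least k, with the following property. If Q is a set of fewer than $2^k$ pairs (a,y), then at most |Q| vectors σ satisfy $(a,E_a\sigma)\in Q$ for all a.

**Proof:** Apply Lemma 1 with $h=2^{\lceil\log M\rceil}$, $q=d=2h^3$ and $\nu=\lceil k/\log h\rceil$. Identify σ with a polynomial with coefficients in {0,1}. Since h is a power of two, the last ν components of Γ are $\mathbb F_2$-linear in σ, as noted by Cheraghchi (2010). They occupy at most $4(k+\log h)\le5k$ bits. Append k coordinates of σ and pad with zeros to obtain $E_a$.

The expansion factor is at least $h^3\ge1$, and $h^\nu\ge2^k$. Hence |Q| + 1 vectors cannot have all their pairs in Q. □

## 3 Base Problems & Their Analysis

Fix γ ≥ 1 and one of the two mutation operators. Constants may depend on these choices, and n is sufficiently large. Let
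$$2\le\mu\le n^\gamma,\qquad C\log n\le k\le n/10,$$
where k is an integer and C is a large constant.

We first describe a program whose result is hard to obtain with little memory. We then construct a fitness function on which the archive executes this program.

### 3.1 The Register Program

The program has μ − 1 registers of ℓ bits, all initially zero. The number $\ell=n-O(\log n)$ is fixed in section 3.3. Register 1 contains a scratch word y of w = 6k bits and a single bit s. The remaining
$$M=(\mu-1)\ell-w-1$$
bits of all registers form the *state* σ. Note that $M\ge\ell-w-1\ge3k$. Put $N=2M(k+1)$.

There are two tables with independent, uniformly distributed entries,
$$Z(t,a,y)\in\{0,1\}^{\ell-w},\qquad K(t,a,y,z)\in\{0,1\}.$$
Here $1\le t\le MN$, $1\le a\le d$, $y\in\{0,1\}^w$ and $z\in\{0,1\}^{\ell-w}$. The maps $E_a$ are those of Lemma 2.

```
for t = 1, ..., MN do
  for a = 1, ..., d do
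    y ← y ⊕ E_a σ
    s ← s ⊕ K(t, a, y, Z(t, a, y))
    y ← y ⊕ E_a σ
  endfor
  add s modulo 2 to bit number (t mod M) of σ
  s ← s ⊕ s
endfor
```

Let u* be the final content of register 1. A *table algorithm* is defined as in Definition 1, except that each step looks up at most one table entry and may name one guess for u*. Guesses receive no answer.

**Proposition 1**
A table algorithm with $S\le\mu\ell-16k$ bits of memory names u* within $T=2^{k-1}$ steps with probability at most $2^{-k}$.

**Proof:** By averaging we may fix the seed. Call t a *level*. Let $\sigma_t$ be the state at the beginning of level t, and let $s_t$ be the bit added at its end. Divide the levels into N *epochs* of M consecutive levels. During an epoch, each bit of the state receives exactly one of the $s_t$.

The *true addresses* of level t are the d tuples $(t,a,y,Z(t,a,y))$ with $y=E_a\sigma_t$. A lookup of K at a true address is a *hit*. A run *completes* a level when it has hit all d true addresses of that level.

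We consider runs that start at an arbitrary fixed step, with an arbitrary fixed memory content, and end at step T. There are at most $2^ST$ such starts. Hits and completions always refer to the run under consideration.

*Sampling a run.* Different levels use different entries of K. Thus the $s_t$ are independent uniform bits, also independent of Z. Given Z and all $s_t$, the table K is uniform subject to one parity constraint on the true addresses of each level.

We may therefore sample Z, the $s_t$ and an auxiliary uniform table K° independently. Lookups of K are answered from K°, except that the last true address hit at a level receives the value required by the parity constraint. Repeated lookups receive the same answer.

*Blind runs.* Fix an epoch e. The *blind run* is defined in the same way, except that it always answers from K° at the levels of epoch e and later epochs. The real and the blind run make the same lookups and guesses up to and including the first step that completes such a level.

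Condition on Z, on K°, and on the $s_t$ before epoch e. This fixes the entire blind run, while every state after epoch e remains uniform. We obtain three conditional bounds.

(i) The blind run completes a level after epoch e with probability at most $T2^{-M}$. Indeed, let $Q_t$ contain the pairs (a,y) in its lookups at level t. By Lemma 2, level t is completed with probability at most $|Q_t|2^{-M}$, and $\sum_t|Q_t|\le T$.

(ii) It has hits in M different even-numbered epochs after e with probability at most $2^{-M}$. There are at most $T^M$ choices of M lookups from different such epochs. A whole epoch separates any two of their levels, so the corresponding states are independent and uniform. Each $E_a$ has rank at least k. The probability is therefore at most $T^M2^{-kM}=2^{-M}$.

(iii) It guesses u* with probability at most $T2^{-3k}$, since u* contains at least 3k bits of the final state.

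*Two unlikely events.* Let $B_1$ be the event that, for some epoch e, the run from the initial memory guesses u* without an earlier hit in e. Then the corresponding blind run satisfies (i) or (iii). Hence
$$\mathsf P(B_1)\le N\cdot2T\cdot2^{-3k}=N2^{-2k}.$$

Let $B_2$ be the event that, for some start and some epoch e, an initial segment of the run has the following three properties:

- its first step is a hit;
- it has hits in M different even epochs after e;
- it has no hit in epoch e.

For a fixed start the first lookup is fixed. It can be a hit only if its address (t,a,y,z) satisfies z = Z(t,a,y). This event depends on Z alone and has probability $2^{-(\ell-w)}$. The other two properties imply (i) or (ii) for the blind run. Since $\ell-w+M=\mu\ell-12k-1$,
$$\mathsf P(B_2)\le2^STN\cdot2^{-(\ell-w)}(T+1)2^{-M}\le N2^{S-\mu\ell+14k}\le N2^{-2k}.$$

*Doubling.* Suppose that the algorithm names u* although neither event occurs. Call an interval of its steps *h-rich* if it contains hits in M different even epochs with numbers greater than h.

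An h-rich interval contains a hit in every epoch e ≤ h. Otherwise its part from the first hit onward would witness $B_2$, the start being the actual step and memory content at that hit.

If h ≥ 2M, the interval thus has hits in at least 2M different even epochs with numbers greater than h − 2M. Cut it as soon as M of these epochs have been hit. Both parts are then (h − 2M)-rich.

Since $B_1$ fails, the whole run has hits in all $N=2Mk+2M$ epochs and is 2Mk-rich. Splitting k times yields $2^k$ disjoint nonempty intervals within T steps, which is impossible. The success probability is therefore at most $2N2^{-2k}\le2^{-k}$. □

### 3.2 The Lane Graph

The program can be written as a sequence of *rounds*. In a round, one register (the *sender*) determines a bit, which is added modulo 2 to a specified bit of a register (the *receiver*). Sender and receiver may coincide. The transmitted bit is either a parity of specified bits of the sender or, in a *table round*, the value $K(t,a,y,Z(t,a,y))$ for the scratch word of register 1.

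We put μ − 2 *start rounds* in front, one for each of the registers 2, …, μ − 1. The total number of rounds is $R=n^{O(1)}$. Let
$$\Delta=16n,\qquad\Lambda=600R\Delta,$$
and let the integer $g=\Theta(\log n)$ have a sufficiently large constant factor.

We define a directed graph. Each vertex consists of a *label* and a *content* $u\in\{0,1\}^\ell$, and every label occurs with every content. The label determines a *lane* in {0, …, μ − 1} and an integer *rank*. Lane i ≥ 1 will hold register i, while lane 0 carries messages. Edges preserve the content and are *open* unless stated otherwise.

(a) *Main lines.* Each lane i ≥ 1 has vertices (i,τ,u) of rank τ for $0\le\tau\le(R+1)\Lambda$, with edges from (i,τ,u) to (i,τ+1,u). The *root* is (1,0,0).

(b) *Scouts.* Let $r\in\{1,\dots,R\}$ be a round other than a start round. At each rank $r\Lambda+\Lambda/3+2j$, $1\le j\le g$, the sender's main line has a *side edge* to a scout vertex of rank r(ℓ+3) in lane 0.

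In a table round the scout then takes ℓ − w steps, each raising its rank by one. These steps overwrite, one at a time, the bits outside the scratch word y. Each step offers two edges, which write 0 and 1, and the written bit is recorded in the new label. Only the edge that agrees with Z(t,a,y) is open; the other is *closed*. In a parity round there are no such steps.

The last scout vertex has an edge to a *blocker* of rank r(ℓ+3)+ℓ+2 in lane 0. This edge is open exactly when the bit to be transmitted is 0. That bit is computed from the scout's content: it is K(t,a,y,z) for the content (y,z) in a table round, and the specified parity otherwise.

(c) *Probes.* At each rank $r\Lambda+2\Lambda/3+2j$, $1\le j\le g$, the receiver's main line has a side edge to a probe vertex of rank r(ℓ+3)+ℓ+1 in lane 0. From the probe a *return edge* leads to rank $r\Lambda+2\Lambda/3+\Delta$ of the receiver's main line and flips the specified bit.

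In the start round for register i, the side edges leave lane 1. The return edge enters lane i at the rank just given and flips no bit.

The following properties are immediate from the construction.

**Fact 1**
There are $n^{O(1)}$ labels, and the graph induced on labels is acyclic. Each edge changes at most one bit of the content.

**Fact 2**
The labels have *colors* in {0,1} that change along every edge. They also have *tags* in {0,1} that distinguish the at most two successors of any vertex.

For the colors, note that side edges leave, and return edges enter, the main lines at even ranks. For the tags, use 0 on the main lines, 1 at the ends of side edges, and the written bit on later scout vertices.

### 3.3 The Fitness Function

Put c = 1 for one-bit mutation. For standard bit mutation, c is a large constant chosen in section 3.4. Fix a linear *syndrome* map from $\mathbb F_2^{\ell+1}$ to O(c log n) bits whose kernel has minimum distance greater than 6c. Such a map exists by the Gilbert–Varshamov bound.

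The *data word* of a vertex is its content, extended by one bit so that its parity equals the color. Its *header* consists of its tag, its label, the syndrome of its data word and an overall parity bit, in this order. Headers have a common length b = O(log n), and different headers differ in at least two places.

A search point is divided into the following parts:

- a *gate* of g bits;
- two *fields*, numbered 0 and 1, of b cells each;
- a *color block* of c − 1 bits;
- a data word of ℓ + 1 bits.

A cell consists of two blocks of c bits. It is blank if both are zero. It holds the symbol 0 or 1 if its first or second block, respectively, consists of ones and the other is zero. The numbers b and g can be chosen using only the bound ℓ ≤ n. We then choose ℓ so that the total length is n.

The string x(X) of a vertex X of color χ has a zero gate, the header of X in field χ, and a blank other field. Its color block repeats χ, and its data word is that of X.

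An edge from X to Y, whether open or closed, is represented by a *track* of L = 2b + 1 steps from x(X) to x(Y):

1. Write the header of Y into the blank field, from left to right.
2. In a single step, change the data word and the color block to those of Y.
3. Erase the header of X, from left to right.

Every step flips exactly c bits. Call X the *anchor* of the strings before the middle step, and Y the anchor of those after it.

A track string determines its anchor, because the parity of its data word identifies the field containing the anchor's header. The other field holds a prefix of a successor's header or a suffix of a predecessor's header. A nonempty prefix identifies the successor by its tag. It cannot also be such a suffix, since then a successor and a predecessor would have the same label.

**Lemma 3**
Call an offspring of a track string x *exceptional* if it is a track string that is neither x nor adjacent to x on a track. One-bit mutation produces no exceptional offspring. Standard bit mutation, with c ≥ 2, produces one with probability at most $n^{2-2c}$.

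**Proof:** Let x′ ≠ x be a track string. If c = 1, suppose that it differs from x in one bit. If c ≥ 2, suppose that it differs in at most one block, the color block included, and in at most 3c data bits. We show that x′ is adjacent to x on a track.

First let the two anchors have the same color. Changing one block cannot turn a full field into another full field, so their headers agree. The syndromes then force equal data words, and the anchors coincide. Hence the other fields differ by one filled cell.

If these fields are both prefixes or both suffixes, the strings are adjacent. Otherwise both are nonempty and the longer one contains the first and the last cell, so it is full. A successor's header and a predecessor's header then agree in b − 1 places. They must be equal, contrary to Fact 1.

Now let the colors differ. The changed block is then the color block or, for c = 1, the changed bit is a data bit. Thus the fields are unchanged and both are full. So x is one end of a middle step. The other end has the same syndrome as x′, and their data words differ in at most 3c + 1 ≤ 6c places. Therefore it equals x′.

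It remains to bound the other cases under standard bit mutation. At least two blocks are flipped with probability at most $(4b+1)^2n^{1-2c}$. If at most one is flipped, the syndrome of x′ has at most 2(4b+1) possible values.

Fix one such value, and consider the flip patterns on the data word that produce it and have weight greater than 3c. Delete 3c ones from each pattern. This map is injective, because the patterns have pairwise distance greater than 6c. It multiplies the probability of a pattern by $(n-1)^{3c}$. The patterns thus have total probability at most $(n-1)^{-3c}$. Adding the bounds proves the claim. □

The j-th string after the beginning of a track into Y, where 1 ≤ j ≤ L, receives the lane of Y and the *height* $L\cdot\operatorname{rank}(Y)+j$. Every string x(Y) is assigned j = L. These assignments are consistent by the observations preceding Lemma 3.

The string with j = 1 on the track of a closed edge is declared an *outer string*, as is every string on no track. All others are *lane strings*.

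The *body* of a string is its part outside the gate. Let ξ₀ be the body of the root string. For an outer string x with body ξ and with j ones in its gate, put
$$\psi(x)=\begin{cases}j&\text{if }\xi=\xi_0,\\ n(g+1-j)+\operatorname{dist}(\xi,\xi_0)&\text{otherwise,}\end{cases}$$
where dist is the Hamming distance. Let H be the largest height, and let x* be the string of the vertex $(1,(R+1)\Lambda,u^*)$. Define
$$f(x)=\begin{cases}(-2H,\,-2H)&\text{if }x=x^*,\\ \big(iH-\eta,\ (\mu-1-i)H-\eta\big)&\text{if }x\ne x^*\text{ is a lane string of lane }i\text{ and height }\eta,\\ \big(\mu H+\psi(x),\ \mu H+\psi(x)\big)&\text{if }x\text{ is an outer string.}\end{cases}$$

**Fact 3**
The point x* dominates all others, and lane strings dominate outer strings. Apart from x*, strings in different lanes are incomparable, and within a lane the higher string dominates. In particular, f has width at most μ.

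Thus, once a lane string has been found, AR2(m) with m ≥ μ holds at most one member per lane. It accepts a lane string exactly when that lane is empty or its current member is lower.

### 3.4 Convergence of AR2

**Proposition 2**
For all tables Z, K and every m ≥ μ, including m = ∞, algorithm AR2(m) reaches A = {x*} within $n^{O(1)}$ iterations with probability at least 1 − 1/n.

**Proof:** *Reaching the root.* The initial gate contains at least g/3 ones with probability $1-O(n^{-2})$. While only outer strings occur, the archive has one member and ψ never increases. As long as the body differs from ξ₀, the gate loses no ones.

At most g improvements fill the gate, at most n further improvements reach the body ξ₀, and at most g more empty the gate. Each iteration makes a suitable improvement with probability at least 1/(3n). So n³ iterations suffice with probability $1-O(n^{-2})$, unless another lane string is generated first.

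Under one-bit mutation this cannot happen. Under standard bit mutation it requires either clearing g/3 gate bits at once, or changing ξ₀ into the body of another track string. By Lemma 3, the probability is $O(n^{-c})$ per iteration. This is negligible for c ≥ 6.

*Clocks.* From the root onward, first consider the process in which exceptional offspring are discarded. Backward steps on tracks are never accepted. Indeed, the preceding string is either lower in the same lane, or it is the vertex string from which the present member was generated.

Each particular forward step has the same mutation probability $p\ge n^{-c}/3$. Let every archive member reproduce at rate L/p in continuous time. The resulting sequence of iterations has the correct distribution.

Each lane then has a *forward clock*, a Poisson process of rate L. At its rings, the member of the lane generates the next string on its track or, at a vertex, the first string on its open edge other than a side edge. An independent clock of the same rate generates the first string on a side edge whenever the member stands at the beginning of one.

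Put Θ = 2(R+1)Λ. With probability $1-O(n^{-2})$, the following statements hold up to time Θ.

1. In every interval of length θ, each forward clock rings between $L(\theta-\Lambda/100)$ and $L(\theta+\Lambda/100)$ times.
2. In every interval of length Δ/4, each forward clock rings between LΔ/8 and LΔ/2 times.
3. Whenever a member passes the g side edges of a round's scout or probe, it attempts at least one of them.

The first two statements follow from Chernoff bounds on a grid of unit spacing. Each bound fails with probability $e^{-\Omega(n)}$, since Λ/R and Δ are of order n. The third fails with probability at most $2R\,2^{-g}$, because the side clock rings first with probability 1/2 at each branching vertex.

*Executing the rounds.* Assume statements 1–3. Define the *position* of a member of lane i ≥ 1 as its height divided by L, minus one. At a vertex this is the rank.

We show by induction that the rounds are executed in order and correctly. Each round will cause at most one jump in position, of size at most Δ, and a new register will start within Δ of register 1. By statement 1, all positions therefore differ from the current time by at most
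$$2\Lambda/100+R\Delta<\Lambda/30$$
throughout the rounds. Consequently, the sending and the probing of round r take place within Λ/20 of the times rΛ + Λ/3 and rΛ + 2Λ/3. All these periods are disjoint and correctly ordered.

The first attempt to send a scout is accepted, since any member of lane 0 belongs to an earlier round. Later attempts are not higher and are rejected. By statement 2 and Δ/8 ≥ ℓ + 3, the scout finishes within time Δ/4. It ends at the blocker if the transmitted bit is 0, and at the last scout vertex otherwise.

In the first case every probe is rejected, and the receiver keeps its content. In the second case the first attempted probe is accepted. Within time Δ/4 it generates the first string of the return edge. The receiver's position is then at most
$$r\Lambda+2\Lambda/3+2g+\Delta/2<r\Lambda+2\Lambda/3+\Delta-1 .$$
The new string is higher and replaces the receiver. It leads to the main line with the specified bit flipped. Any further attempt along the same return edge is rejected.

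Start rounds work in the same way, except that the return edge enters an empty lane. This completes the induction. Register 1 therefore ends with content u*, and x* is reached before time Θ.

*Counting iterations.* With probability $1-O(n^{-2})$ there are at most $2\mu L\Theta/p\le n^{c+C_0}$ iterations up to time Θ. Here C₀ depends only on γ, because L ≤ n. For standard bit mutation choose an integer c ≥ C₀ + 6. By Lemma 3, an exceptional offspring occurs during these iterations with probability at most $n^{C_0+2-c}\le n^{-4}$. The total failure probability is $O(n^{-2})$. □

### 3.5 The Hierarchy

**Theorem**
Fix γ ≥ 1 and either one-bit or standard bit mutation. There is a constant C such that the following holds for all large n and all integers μ, k with $2\le\mu\le n^\gamma$ and $C\log n\le k\le n/10$.

There is a finite family of functions $f:\{0,1\}^n\to\mathbb Z^2$, each of width at most μ, with values bounded by $n^C$ and with a unique Pareto-optimal point x*, such that:

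(a) For every f in the family and every m ≥ μ, including m = ∞, AR2(m) reaches {x*} within $n^C$ iterations with probability at least 1 − 1/n.

(b) If f is drawn uniformly from the family, every S-bit algorithm with
$$S\le\mu\,(n-C\log n)-16k$$
evaluates x* within $2^{k-1}$ steps with probability at most $2^{-k}$.

**Proof:** Take the functions of section 3.3, indexed by the tables Z and K. Fact 3 and Proposition 2 give all claims except (b).

For x ≠ x*, the value f(x) depends on the tables only if x is the first string on a track whose edge may be closed. In that case one table entry determines f(x), and its address can be read from x.

An S-bit algorithm thus yields a table algorithm with the same memory. It performs the required lookup and computes the value as if x were not optimal. Whenever x is the string of a vertex $(1,(R+1)\Lambda,u)$, it guesses u. The two algorithms agree until x* is evaluated, and at that step the guess is correct. Since ℓ ≥ n − C log n, Proposition 1 gives (b). □

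## 4 Instantiations

Choose $k=\lfloor n/64\rfloor$. The theorem then gives an exponential lower bound for a memory of $\mu n-n/4-O(\mu\log n)$ bits. An objective vector occupies O(log n) bits, so γ = 1 yields the following statement.

**Corollary**
There is a constant c₀ > 0 such that, for large n and $2\le\mu\le c_0n/\log n$, the family of the theorem with this k has the following property. Every algorithm that retains at most μ − 1 search points, their objective vectors and n/4 further bits finds x* within $2^{n/64-2}$ evaluations with probability at most $2^{1-n/64}$, on average over the family. □

(a) *Bounded archives and populations.* With standard bit mutation, AR2(μ − 1) converges to x* with probability one (Rudolph and Agapie 2000, Proposition 4). Its capacity also suffices for the entire Pareto front, which is a single point. Nevertheless it needs exponential time, while one more slot gives polynomial time. Crossover, restarts, fitness sharing, or truncation by crowding distance or hypervolume cannot close this gap, as long as the total memory satisfies the corollary.

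(b) *External archives.* In the algorithms VV and AR1 of the same paper, the archive does not influence which points are generated. Only the memory of the generator counts in Definition 1. If it satisfies the corollary, even an unbounded external archive leaves the time exponential.

(c) *A single objective.* Replace f by $B(f_1+f_2)+f_1$, where the integer B exceeds the range of f₁. This function encodes f and has the unique minimizer x*. An algorithm storing μ points can decode it and run AR2(μ), while the lower bound for μ − 1 points is unchanged. The memory-restricted black-box model of Droste et al. (2006) therefore has an exponential gap between any two consecutive memory sizes in the range of the corollary.

**Remark** The range of μ in the corollary is optimal up to a constant factor. An unordered set of at most μ strings can be stored in $\mu n-\mu\log(\mu/\mathrm e)+1$ bits. Objective vectors of O(log n) bits can be re-evaluated one at a time, and an offspring can be regenerated from its parent and the seed. So AR2(μ) can be simulated, with polynomial slowdown, in
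$$\mu n-\mu\log(\mu/\mathrm e)+O(\log n)$$
bits. This is less than (μ − 1)n once μ exceeds a suitable constant times n/log n. The same simulation shows that a term of order μ log n is necessary in the theorem whenever $\mu\ge n^{\Omega(1)}$. □

## 5 Conclusions

On problems of width μ, an archive with μ slots behaves exactly like an unbounded one. We have shown that, in the worst case and for polynomially large μ, no algorithm can save more than a fraction of one search point and O(log n) bits per slot without taking exponential time. The size of the Pareto front does not bound the memory needed to find it efficiently. The reason is that dominance comparisons pass information between archive members, so the archive acts as the working memory of the search.

The result is a black-box statement. The problems contain tables of exponential size and depend on μ, on k and on the mutation operator. The polynomial running time has a high degree, and it is proved with high probability, not in expectation. It remains open whether natural combinatorial problems show a comparable dependence on memory.
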